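# OPTIMALITY CONDITIONS FOR CUBIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We give necessary and sufficient conditions for global and for local minima of a polynomial $f$ of degree at most three under linear constraints $Hx \ge h$. No convexity or nondegeneracy is assumed. A feasible point $x^*$ is a global minimum point if and only if the feasible set can be cut into finitely many cells, on each of which $f-f(x^*)$ is a nonnegative combination of products of three nonnegative affine functions. The number of cells is bounded in terms of the size of $H$ alone; the bound is computable but not explicit. Local minimum points are characterized by the Kuhn–Tucker conditions and four sign conditions on the critical cone. The global result is false in degree four.

## Introduction

Farkas' lemma proves optimality in a linear program by an identity: the objective minus its optimal value is a nonnegative combination of the constraints. For nonconvex programs the known necessary conditions and the known sufficient conditions usually differ. For polynomial objectives and linear constraints, the results closest to ours are the following.

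(1) For a quadratic objective, the second order necessary conditions characterize local minima. This is the theorem of Majthay [12]; see also Contesse [6].

(2) For a cubic objective without constraints, Ahmadi and Zhang [1] characterized local minima by one additional third order condition.

(3) A polynomial which is *strictly* positive on a polytope is a nonnegative combination of products of the constraints, in general of high degree (Handelman [7]). One may keep the degree and subdivide instead: on sufficiently small simplices all its coefficients in barycentric coordinates are positive [4, 5, 11]. Such coefficients and products give the bounds used in several branch and bound methods [5, 11, 16].

The estimates for the degree and for the number of simplices in (3) tend to infinity as the minimum tends to zero. Thus these results prove only approximate optimality, since $f-f(x^*)$ vanishes at $x^*$. Sloth [17] gave a nonnegative polynomial for which no subdivision succeeds.

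We show that this difficulty does not occur up to degree three. An exact subdivision always exists, however degenerate the minimum points are, and its size is bounded *independently of the coefficients* of the objective and the constraints (Theorem 1). From this we derive local conditions which contain both (1) and (2) (Theorem 2). For quadratic objectives the existence of the subdivision is elementary (Lemma 3), and is related to the recursive copositivity tests of [2].

The proof follows Zariski's pattern of simplifying a polynomial along each valuation and then using compactness. It also uses the familiar method of obtaining uniform bounds from nonarchimedean real closed fields [15]. It does not give an efficient algorithm. Testing local optimality is NP-hard already for quadratic objectives [14].

## Cubic programming: global minima

Let $H$ be a real $m$ by $n$ matrix, $\mathcal H=\{x \mid Hx\ge h\}$ and $x^*\in\mathcal H$. Let $f$ be a real polynomial of degree at most three. We consider the problem

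$$\min f(x),\qquad x\in\mathcal H. \tag{1}$$

**Theorem 1.** There is a number $N$, depending only on $m$ and $n$, with the following property. The point $x^*$ is a global minimum point of (1) if and only if $\mathcal H$ can be subdivided into at most $N$ polyhedra, on each of which

$$f(x)-f(x^*)=\sum_{i\le j\le l}c_{ijl}\,s_i(x)s_j(x)s_l(x),\qquad c_{ijl}\ge0. \tag{2}$$

Here the $s_i$ are at most $n+1$ affine functions, nonnegative on the polyhedron in question. If $\mathcal H$ is bounded, the subdivision may be taken to be a triangulation, and the $s_i$ to be barycentric coordinates.

*Proof.* Sufficiency is clear. Necessity rests on two lemmas.

For a cubic form $F$, write $F(w,w',w'')$ for the symmetric trilinear form with $F(w,w,w)=F(w)$. Call a polyhedral cone *good* for $F$ if $F(w,w',w'')\ge0$ for all $w,w',w''$ in it. It suffices to check this on generators, and subcones of good cones are good. A simplicial cone is good exactly when $F$ has nonnegative coefficients in the coordinates given by its generators.

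We shall work over real closed fields. In an ordered field, $a\ll b$ means that $M|a|<|b|$ for every positive integer $M$. We use three known facts.

(a) A first order statement with parameters in a real closed field $R$ holds in $R$ if and only if it holds in a given real closed extension. Subsets of $R$ defined by such statements are finite unions of points and intervals (Tarski; see [15]).

(b) If each finite part of a system of first order conditions on finitely many unknowns is solvable in $R$, the whole system is solvable in a real closed extension of $R$ (the compactness theorem).

(c) Every real closed field embeds in a real closed Hahn series field $R=\mathbb R((\Gamma))$ [10, 13]. Such an $R$ contains $\mathbb R$ and is maximally complete. Consequently, every finite dimensional $R$-subspace of an ordered extension field has a *separated* basis $e_1,\dots,e_k$: there are no $c_i\in R$ with $\sum c_ie_i\ll\max|c_ie_i|$ ([3]; [8, Proposition 12.1]).

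For the first lemma, let $R\subset R'$ be real closed fields. Fix positive elements $e_1,\dots,e_k$ of $R'$ such that, for $i\ne j$ and $0\le c\in R$,

$$e_i\ge ce_j\quad\text{implies}\quad e_i\ge 2ce_j. \tag{3}$$

By iteration, the factor 2 may be replaced by any positive integer.

For $J\subset\{1,\dots,k\}$, a *ratio cone* in $R^J$ is a set given by $s\ge0$ and finitely many inequalities $as_i\ge bs_j$, with $a,b\ge0$ in $R$, *which are satisfied by $e$*. A ratio cone is closed under componentwise maxima. By (a) it contains points with all components positive. The infimum $c_{ij}$ of $s_i/s_j$ over these points exists in $R$, and

$$c_{ii}=1,\qquad c_{ij}\ge c_{il}c_{lj},\qquad e_i\ge c_{ij}e_j, \tag{4}$$

the last relation again by (a). Every $s\ge0$ satisfying all the inequalities $s_i\ge c_{ij}s_j$ belongs to the cone.

**Lemma 1.** If a cubic form $\Phi$ over $R$ is nonnegative on a ratio cone $P\subset R^k$, then some ratio cone in $R^k$ is good for $\Phi$.

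*Proof.* We may assume $\Phi\ne0$. Write $\Phi(s)=\sum a_\alpha s^\alpha$, where $\alpha$ runs over the unordered index triples with $a_\alpha\ne0$. Let $M$ be the number of these terms.

Say that $\beta$ *dominates* $\alpha$ if $\beta\neq\alpha$ and there are orderings $\alpha=(i_1,i_2,i_3)$, $\beta=(l_1,l_2,l_3)$ and positive $\gamma_1,\gamma_2,\gamma_3\in R$ with

$$e_{l_\nu}\ge\gamma_\nu e_{i_\nu}\quad(\nu=1,2,3),\qquad |a_\beta|\gamma_1\gamma_2\gamma_3\ge|a_\alpha|. \tag{5}$$

Since $l_\nu\ne i_\nu$ for some $\nu$, (3) allows us to multiply that $\gamma_\nu$ by any positive integer. In particular $|a_\beta|e^\beta>|a_\alpha|e^\alpha$. Relations (5) can be composed, so domination is a strict partial order.

We claim that *every undominated term has a positive coefficient*. Suppose that $\alpha$ is undominated and $a_\alpha<0$. Let $J$ be the set of indices occurring in $\alpha$. We shall find a point of $P$ at which this term outweighs all the others.

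First we make the variables outside $J$ as small as $P$ permits. Take the constants (4) of $P$. For each $l$ choose $j(l)\in J$ maximizing $c_{lj}e_j$ over $j\in J$, with $j(l)=l$ when $l\in J$. Put $c_l=c_{l,j(l)}$. The inequalities

$$c_ls_{j(l)}\ge c_{lj}s_j\qquad(1\le l\le k,\ j\in J)$$

define a ratio cone $P_1\subset R^J$. For $s\in P_1$ put $\hat s_l=c_ls_{j(l)}$. By (4),

$$\hat s_l\ge c_{l,j(i)}s_{j(i)}\ge c_{li}c_is_{j(i)}=c_{li}\hat s_i$$

for all $l,i$. Hence $\hat s\in P$, and $\hat s$ agrees with $s$ on $J$.

For $\beta=(l_1,l_2,l_3)\ne\alpha$ we have $|a_\beta|\hat s^\beta=b_\beta s^{\beta'}$, where

$$b_\beta=|a_\beta|c_{l_1}c_{l_2}c_{l_3},\qquad \beta'=(j(l_1),j(l_2),j(l_3)).$$

For any orderings $\alpha=(i_1,i_2,i_3)$, $\beta'=(j_1,j_2,j_3)$ and any $\gamma_\nu\ge0$ in $R$,

$$e_{j_\nu}\ge\gamma_\nu e_{i_\nu}\ \ (\nu=1,2,3)\quad\text{implies}\quad Mb_\beta\gamma_1\gamma_2\gamma_3<|a_\alpha|. \tag{6}$$

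Indeed, ordering $\beta$ accordingly, we have $e_{l_\nu}\ge c_{l_\nu}\gamma_\nu e_{i_\nu}$. One of these three constants may be multiplied by $M$. If (6) failed, $\beta$ would therefore dominate $\alpha$.

We now seek a positive $s\in P_1$ such that

$$Mb_\beta s^{\beta'}\le|a_\alpha|s^\alpha\qquad\text{for all }\beta\ne\alpha. \tag{7}$$

Terms with $b_\beta=0$ may be ignored. If $\beta'=\alpha$, then (7) follows from (6) with all $\gamma_\nu=1$.

Suppose that $s^{\beta'}/s^\alpha=(s_j/s_i)^r$ with $i\ne j$ and $r\ge1$. Put $\gamma=(|a_\alpha|/(Mb_\beta))^{1/r}$. Then (6) gives $e_j<\gamma e_i$. We may thus add $s_j\le\gamma s_i$ to the inequalities of $P_1$, and this secures (7) for $\beta$. If $J$ has at most two elements, all terms have now been treated.

Otherwise, say $\alpha=(1,2,3)$. The only terms left are those for which $s^{\beta'}$ is a cube. (This is where degree three is essential.) If there are any, choose one with the largest value $b_\beta e^{\beta'}$, say $bs_1^3$. On taking cube roots, its comparisons with the other cubes become ratio inequalities satisfied by $e$. Add these to $P_1$. It remains to secure (7) for $bs_1^3$.

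Let $\gamma_2,\gamma_3$ be the infima of $s_1/s_2$ and $s_1/s_3$ over the positive points of the resulting cone. By (4) and (6), $Mb\gamma_2\gamma_3<|a_\alpha|$. The cone therefore contains positive points $s',s''$ with

$$s_1'=s_1''=1,\qquad Mb<|a_\alpha|s_2's_3''.$$

Their componentwise maximum lies in the cone and satisfies (7).

In every case (7) gives $\Phi(\hat s)<0$, although $\hat s\in P$. This proves the claim.

Consequently every negative term $\alpha$ is dominated by a positive term $\beta$. Choose the constants in (5) so that $a_\beta\gamma_1\gamma_2\gamma_3\ge M|a_\alpha|$. Let $P_2$ be the ratio cone defined by all the corresponding inequalities $s_{l_\nu}\ge\gamma_\nu s_{i_\nu}$.

For $w,w',w''\in P_2$, let $[\alpha]$ be the value of the symmetric trilinear form of $s^\alpha$. It is the average of $w_{i_1}w'_{i_2}w''_{i_3}$ over the six orderings of $\alpha$. Comparing the six products one by one, we get

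$$a_\beta[\beta]\ge M|a_\alpha|[\alpha].$$

Each positive term is used at most $M$ times, so $\Phi(w,w',w'')\ge0$. Thus $P_2$ is good. ∎

We also need a remark on subdivisions. Suppose that a polyhedral cone $K$ and finitely many other polyhedral cones are given. Cut $K$ by the coordinate hyperplanes and by all hyperplanes occurring in the descriptions of the cones, and subdivide barycentrically. In the resulting triangulation of $K$, a face whose relative interior meets one of the given cones is contained in that cone. We call such a triangulation *compatible* with the given cones. Its size is bounded in terms of the dimension and the number of hyperplanes.

**Lemma 2.** Let a real cubic form $F$ be nonnegative on a cone $K\subset\mathbb R^n$ given by $m$ homogeneous linear inequalities. Then $K$ has a triangulation into good simplicial cones, whose number is bounded in terms of $m$ and $n$ alone.

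*Proof.* Let $\Psi_N$ be the following first order condition on the coefficients of $F$ and $K$:

> $F$ is nonnegative on $K$, and $K$ is not contained in a union of $N$ good cones, each generated by at most $n$ vectors.

By the preceding remark it suffices to show that some $\Psi_N$ has no real solution.

Suppose the contrary. Since $\Psi_{N+1}$ implies $\Psi_N$, (b) gives a pair $F,K$ over a real closed field which satisfies every $\Psi_N$. By (c) and (a), we may take this field to be a Hahn field $R$. A second application of (b) gives a real closed extension $R'$ and a point $x\in(R')^n$ with two properties:

- $x$ satisfies the inequalities of $K$;
- $x$ is not a nonnegative combination, with coefficients in $R'$, of at most $n$ vectors of $R^n$ generating a good cone.

In particular $x\ne0$. Choose a separated basis $e_1,\dots,e_k>0$ of the $R$-span of its components. Then $x=Ae$ for a matrix $A$ over $R$.

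This basis satisfies (3). For if $ce_j\le e_i<2ce_j$ with $i\ne j$, then $e_i/(ce_j)$ differs infinitesimally from a real number $\rho$. This gives $e_i-\rho ce_j\ll e_i$, contrary to separatedness.

Next, let $\lambda(s)=\sum\lambda_is_i$ be a nonzero linear form over $R$ with $\lambda(e)\ge0$. Choose $j$ maximizing $|\lambda_j|e_j$. By (3), $|\lambda_j|e_j\ge k|\lambda_i|e_i$ for all $i\ne j$. Hence $\lambda_j>0$, and $\lambda$ is nonnegative on the ratio cone defined by these inequalities. Applying this to the inequalities of $K$ composed with $A$, we obtain a ratio cone $P$ with $AP\subset K$.

Lemma 1 now applies to $\Phi(s)=F(As)$ and gives a good ratio cone $P_2$. The cone $AP_2$ is finitely generated over $R$ and is good for $F$. Since $e$ satisfies the inequalities of $P_2$, (a) shows that $x$ is a nonnegative combination of the generators of $AP_2$. By Carathéodory's theorem at most $n$ of them are needed. This contradicts the choice of $x$. ∎

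We can now prove necessity in Theorem 1. Let $x^*$ be a global minimum point, and put

$$F(x,t)=t^3\bigl(f(x/t)-f(x^*)\bigr),\qquad K=\{(x,t)\mid Hx\ge th,\ t\ge0\}.$$

The cubic form $F$ is nonnegative on $K$, because the points with $t>0$ are dense in $K$. Intersect the triangulation of Lemma 2 with the hyperplane $t=1$. The coordinates of each simplicial cone become affine functions $s_i(x)$, and we obtain (2). If $\mathcal H$ is bounded, all generators can be scaled to have $t=1$, and the $s_i$ are then barycentric coordinates. ∎

A valid $N(m,n)$ can be computed in principle, by applying Tarski's decision procedure to $\Psi_1,\Psi_2,\dots$ until one of them has no solution.

**Corollary 1.** Let $\mathcal H$ be bounded, let $f^*$ be the optimal value of (1), and let $S$ be its set of global minimum points. Then $S$ is a union of simplices whose number is bounded in terms of $m$ and $n$. Moreover, for some $c>0$ depending on the problem,

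$$f(x)-f^*\ge c\,\operatorname{dist}(x,S)^3\qquad\text{for all }x\in\mathcal H.$$

*Proof.* In each simplex of Theorem 1, the zero set of (2) is a union of faces. This gives the first assertion.

For $x\notin S$, number the vertices of a simplex containing $x$ so that $s_1\ge s_2\ge\cdots$. Let $r\ge0$ be maximal such that the first $r$ vertices span a face contained in $S$. Some coefficient in (2) with all indices at most $r+1$ is positive. Hence $f(x)-f^*\ge c's_{r+1}^3$, where $c'$ is the least positive coefficient occurring in any simplex. On the other hand, $\operatorname{dist}(x,S)\le(n+1)s_{r+1}\operatorname{diam}\mathcal H$. ∎

Theorem 1 has no analogue in degree four. The zeros of $f=(x_2-x_1^2)^2$ in the unit square form an arc of a parabola. A representation like (2), of any degree, would make this arc a finite union of polyhedra.

Even for the strictly positive quartics $f+\varepsilon$, the number of triangles needed to make all coefficients of degree four nonnegative tends to infinity as $\varepsilon\to0$. Otherwise we could pass to a limit of the vertices. The coefficients depend continuously on the vertices and on $\varepsilon$, so the arc would again be a finite union of polyhedra.

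## Cubic programming: local minima

Write

$$f(x^*+w)-f(x^*)=p^{\mathrm T}w+Q(w,w)+T(w,w,w),$$

where $Q$ is symmetric bilinear and $T$ is symmetric trilinear. We abbreviate $T(w,w,w)$ to $T(w)$. Let $H_i$ be the rows of $H$, and let $I^*=\{i\mid H_ix^*=h_i\}$. The critical cone is

$$C=\{w\mid p^{\mathrm T}w=0,\ H_iw\ge0\text{ for }i\in I^*\}.$$

**Theorem 2.** The point $x^*$ is a local minimum point of (1) if and only if there is a vector $u^*$ with

$$p=H^{\mathrm T}u^*,\qquad u^*\ge0,\qquad (Hx^*-h)^{\mathrm T}u^*=0, \tag{8}$$

and the following hold for all $z,y,v\in C$:

$$Q(z,z)\ge0; \tag{9}$$

$$T(z)\ge0\quad\text{if }Q(z,z)=0; \tag{10}$$

$$T(z,z,v)\ge0\quad\text{if }Q(z,z)=Q(z,v)=T(z)=0; \tag{11}$$

$$T(z,y,v)\ge0\quad\text{if }\begin{cases}Q(z,z)=Q(z,y)=Q(y,y)=Q(z,v)=Q(y,v)=0,\\ T(z)=T(z,z,y)=T(z,y,y)=T(z,z,v)=0.\end{cases} \tag{12}$$

*Proof.* If (8), (9) or (10) fails, then $f$ decreases along a feasible ray; for (8) this is Farkas' lemma.

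If (11) fails, take $w=Ltz+t^2v$. The increment of $f$ is

$$t^4\bigl(Q(v,v)+3L^2T(z,z,v)\bigr)+O(t^5).$$

If (12) fails, take $w=Ltz+t^2y+t^3v$. The increment is

$$t^6\bigl(Q(v,v)+T(y)+6LT(z,y,v)\bigr)+O(t^7).$$

For a large fixed $L$ and small $t>0$, the point $x^*+w$ is feasible and the increment is negative. This proves necessity.

For sufficiency we use two further lemmas.

**Lemma 3.** Let $B$ be a symmetric bilinear form with $B(w,w)\ge0$ on a polyhedral cone. Then the cone is a finite union of polyhedral cones, on each of which $B(w,w')\ge0$ for all $w,w'$.

*Proof.* We may assume that the cone is simplicial, and use induction on its dimension. Let $z$ minimize $B(w,w)$ over the convex hull of the generators. For $w$ in this hull, $B(z,w)\ge B(z,z)\ge0$. Subdivide the facets by induction, and add $z$ as a generator to each piece. ∎

**Lemma 4.** Assume (9)–(12). Let $v\in C$, and let $Z\subset C$ be a polyhedral cone on which $Q(z,z)=0$. Then there is a constant $\kappa$ such that, for all $z\in Z$,

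$$-T(z,z,v)\le\kappa\Bigl(\|z\|\,Q(z,v)+\sqrt{\|z\|\,T(z)}\Bigr). \tag{13}$$

*Proof.* The form $Q$ vanishes on the span of $Z$. Each $z\in Z$ minimizes $Q(w,w)$ over $C$, so $Q(z,v)\ge0$. Also $T(z)\ge0$ by (10).

By Lemma 2, $Z$ has a triangulation into cones which are good for $T$. The set

$$Y=\{z\in Z\mid T(z)=Q(z,v)=0\}$$

is a union of faces of this triangulation. By (11), $T(z,z,v)\ge0$ on $Y$. Apply Lemma 3 to $T(\cdot,\cdot,v)$ on these faces, and take a triangulation of $Z$ compatible with all the cones obtained so far.

Fix one of its cones, with generators $w_1,\dots,w_k$, and put

$$t_{ijl}=T(w_i,w_j,w_l)\ge0,\qquad q_i=Q(w_i,v)\ge0,\qquad g_{ij}=T(w_i,w_j,v).$$

By construction,

$$g_{ij}\ge0\quad\text{if the cone generated by }w_i,w_j\text{ lies in }Y. \tag{14}$$

Let $z=\sum s_iw_i$, numbered so that $s_1\ge s_2\ge\dots\ge0$. There are finitely many cones and numberings, so the constants below are uniform. Denote the bracket in (13) by $E$. We estimate the terms of $T(z,z,v)=\sum g_{ij}s_is_j$ with $i\le j$ and $g_{ij}<0$.

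If $q_i$ or $q_j$ is positive, then $s_is_j=O(\|z\|Q(z,v))=O(E)$.

If one of $t_{iii},t_{iij},t_{ijj}$ is positive, then $s_is_j^2=O(T(z))$. Hence again $s_is_j=O(E)$.

In the remaining case all five numbers vanish. Then (14) forces $t_{jjj}>0$, so that $i\neq j$ and $s_j^2=O(E)$. Furthermore $w_i\in Y$, so $g_{ii}\ge0$. Equality would contradict (12) for the vectors $w_i,w_j,v$. Thus $g_{ii}>0$, and

$$2|g_{ij}|s_is_j\le\frac1k\,g_{ii}s_i^2+O(s_j^2)=\frac1k\,g_{ii}s_i^2+O(E).$$

For each $i$ this case occurs at most $k$ times. The first summands on the right are therefore absorbed by the term $g_{ii}s_i^2$ of $T(z,z,v)$, and (13) follows. ∎

Now assume (8)–(12). By Lemma 3, triangulate $C$ so that $Q(w_i,w_j)\ge0$ for any two generators of the same cone. Let $w=\sum s_iw_i$ lie in one of these cones, with $s_1\ge s_2\ge\dots\ge0$. Let $r\ge0$ be maximal such that $Q$ vanishes on the span of $w_1,\dots,w_r$. Put

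$$z=\sum_{i\le r}s_iw_i,\qquad d=w-z.$$

If $d\ne0$, then $Q(w_i,w_{r+1})>0$ for some $i\le r+1$, and so $s_{r+1}^2=O(Q(w,w))$. In all cases,

$$\|d\|^2=O(Q(w,w)),\qquad 0\le 2Q(z,d)\le Q(w,w). \tag{15}$$

Apply Lemma 4 with $v=w_j$ for each $j>r$, multiply by $s_j$ and add. By (15) and the inequality of the arithmetic and geometric means,

$$-3T(z,z,d)\le\kappa'\Bigl(\|w\|Q(z,d)+\|d\|\sqrt{\|w\|T(z)}\Bigr)\le T(z)+O\bigl(\|w\|Q(w,w)\bigr).$$

Since $T(w)=T(z)+3T(z,z,d)+O(\|w\|\|d\|^2)$, we obtain

$$Q(w,w)+T(w)\ge\bigl(1-O(\|w\|)\bigr)Q(w,w)\ge0 \tag{16}$$

for all small $w\in C$.

Finally, let $x^*+w$ be any feasible point, and let $\bar w$ be the projection of $w$ onto $C$. Then $\|\bar w\|\le\|w\|$, and $p^{\mathrm T}w\ge0$ by (8). By Hoffman's theorem [9], the distance to the solution set of a consistent linear system is at most a constant times the violation. Hence $\|w-\bar w\|=O(p^{\mathrm T}w)$.

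The function $Q(w,w)+T(w)$ has a Lipschitz constant $O(\|w\|)$ on the ball of radius $\|w\|\le 1$. Applying (16) to $\bar w$, we get

$$f(x^*+w)-f(x^*)\ge\bigl(1-O(\|w\|)\bigr)p^{\mathrm T}w\ge0$$

for small $w$. This completes the proof of Theorem 2. ∎

For $T=0$, Theorem 2 is Majthay's theorem. Without constraints, (10) and (11) say that $T(z,z,\cdot)=0$ on the kernel of $Q$, and (12) follows by polarization. This is the theorem of Ahmadi and Zhang.

The proof of necessity gives the following consequence.

**Corollary 2.** If $x^*$ is not a local minimum point of (1), there is a polynomial curve $x(t)$ of degree at most three, with $x(0)=x^*$, such that $x(t)\in\mathcal H$ and $f(x(t))<f(x^*)$ for all small $t>0$.

Condition (12) cannot be omitted, and the degree in Corollary 2 cannot be lowered. Consider

$$f=x_3^2+x_2^3-x_1x_2x_3,\qquad x\ge0,\qquad x^*=0.$$

Conditions (8)–(11) hold, yet $f(3t,t^2,t^3)=-t^6$. Along a feasible curve of degree at most two, the negative term either vanishes or has higher order than one of the two positive terms.

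For quartic objectives no degree bound independent of $n$ exists, as a classical chain construction shows. The function

$$\sum_{i<n}(x_{i+1}-x_i^2)^2-x_n^3$$

is negative along $(t,t^2,t^4,\dots,t^{2^{n-1}})$ for $t>0$. Along any polynomial descent curve from the origin, $x_{i+1}-x_i^2=o(x_n)$ for all $i<n$. Backward induction gives $x_{i+1}\sim x_i^2$, so the curve has degree at least $2^{n-1}$.
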